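# Dominance and consistency in binary CP-nets: a classification by preference tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornelio, Loreggia and Saraswat showed that dominance and consistency are PSPACE-complete for flat logical conditional preference theories. We show that both problems remain PSPACE-complete for binary CP-nets with complete tables and at most two parents per feature.

More generally, we determine the complexity of both problems on binary CP-nets for every set of complete tables that is closed under fixing a parent and renaming values. If every table has at most one parent, both problems are polynomial. If every table is a parity function and some table has two or more parents, dominance is NP-complete and consistency is polynomial. In all other cases both problems are PSPACE-complete. The lower bounds for dominance hold even on consistent nets.

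## 1 Introduction

A CP-net [BBD+04] describes preferences over a combinatorial domain one feature at a time. Each feature has a table giving its preferred value, all else being equal, as a function of its parents. Two basic questions are *dominance* (is one outcome preferred to another?) and *consistency* (is the preference relation free of cycles?).

Cornelio, Loreggia and Saraswat [CLS15] place CP-nets and several extensions inside Datalog, as *logical conditional preference* (LCP) theories. For instance, "white wine is better than red exactly when we eat fish outdoors" becomes:

```
d(o(fish,out,white), o(fish,out,red)).
d(o(meat,V,red),     o(meat,V,white)).
d(o(M,in,red),       o(M,in,white)).
```

Their central complexity result for flat (non-recursive) theories is that dominance and consistency are PSPACE-complete [CLS15, Theorems 3 and 5]. The lower bounds come from Goldsmith, Lang, Truszczyński and Wilson [GLTW08], who prove them for binary CP-nets with tables given by formulas. Those reductions need an unbounded number of parents, and [GLTW08] leaves the bounded case open.

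We strengthen the result in two ways. First, tables no more complicated than the one above already make both problems PSPACE-complete. Two parents is the exact threshold, since both problems are polynomial for binary nets with at most one parent per feature.

Second, we determine which tables cause the hardness. Among sets of complete binary tables closed under fixing a parent and renaming values, PSPACE-completeness holds as soon as one table is not a parity function. For parity tables we show that dominance always has a flipping sequence of polynomial length, whatever the dependency graph, and we give a simple test for consistency.

The difficulty in the lower bound for consistency is that a preference cycle may start at any outcome and may ignore any feature forever. A simulated circuit therefore cannot be initialized, and its gates cannot be assumed ever to update. We deal with this by a gadget of five features whose output can oscillate no more often than either of its inputs.

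**Rest of the paper.** Section 2 fixes notation and reviews earlier work. Section 3 defines table languages and states the classification. Section 4 proves it, and Section 5 lists what remains open.

## 2 Background

Throughout, there are $N$ features, each with domain $\{0,1\}$. An *outcome* is a vector $x\in\{0,1\}^N$.

### 2.1 CP-nets and flat LCP theories

**Definition 1.** A *CP-net* gives each feature $v$ a *table* $f_v$, which is a Boolean function of some other features, the *parents* of $v$. We write $v\leftarrow f_v$. The *dependency graph* has an arc from each parent of $v$ to $v$, and may have cycles.

Tables are listed explicitly, and arguments on which a table does not depend are dropped. A *component* is a strongly connected component of the dependency graph.

Feature $v$ is *ready* at $x$ if $x_v\ne f_v(x)$. Changing the value of a ready feature is an *improving flip*. It is a *rise* if the new value is 1, and a *fall* otherwise. A *run* is a sequence of improving flips, and a *loop* is a nonempty run that ends where it starts. Outcome $y$ *dominates* $x$ if a nonempty run leads from $x$ to $y$. The net is *consistent* if it has no loop.

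Writing each table row as a fact for `d/2` gives a flat LCP theory in which `dom(y,x)` is derivable exactly when $y$ dominates $x$ [CLS15, Theorem 1]. Lower bounds for CP-nets thus apply to flat LCP theories. Both problems are in PSPACE by Savitch's theorem, since a run or loop can be guessed one flip at a time. Dominance is polynomial for binary tree-structured nets [BBD+04, BFMZ13].

### 2.2 Boolean networks

The runs of a CP-net are the asynchronous trajectories of a Boolean network without self-dependencies. With parity tables, readiness evolves as in the lit-only $\sigma^+$-game, studied on undirected graphs in [GWW09].

The closest predecessor of our upper bound is due to Alcolei, Perrot and Sené [APS15]. They prove a quadratic bound on shortest trajectories in strongly connected parity networks that contain an induced double cycle of size greater than three. We borrow their Lemma 3, and their method of setting the features farthest from an oscillating subnetwork first. Our bound has a larger exponent but needs no assumption on the graph.

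Classifications by permitted functions go back to Schaefer [Sch78]. For Boolean networks they are known for fixed points [Kos08] and for synchronous cycles of fixed length [DB26].

## 3 Table languages

**Definition 2.** A *table language* is a nonempty set $\mathcal F$ of Boolean functions closed under:

- *evidence*: fixing an argument to 0 or 1;
- *renaming*: negating an argument or the value.

An *$\mathcal F$-net* is a CP-net whose tables belong to $\mathcal F$.

Thus an $\mathcal F$-net remains one when a feature is given a fixed value, or when its two values exchange names. A *parity table* is a sum modulo 2 of its arguments and a constant. Every table with at most one argument is a parity table. A *parity net* has only parity tables.

**Example 1 (Evening dress, after [BBD+04]).** A red shirt is preferred if jacket and trousers match, and a white shirt otherwise. This is a parity table, whereas the wine table of Section 1 is not.

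```
d(o(C,C,red),           o(C,C,white)).
d(o(black,white,white), o(black,white,red)).
d(o(white,black,white), o(white,black,red)).
```

**Proposition 1.** *Let $\mathcal F$ be a table language. If it contains a parity table with at least two arguments, it contains $p\oplus q$. If it contains a table that is not a parity table, it contains all conjunctions and disjunctions of two literals. In both cases it contains all tables with at most one argument.*

*Proof.* For the first claim, fix all but two arguments and rename. For the second, write the table as a multilinear polynomial over $\mathbb F_2$. Among its monomials of degree at least two, choose one of least degree. Keep two of its variables $p,q$, fix its other variables to 1, and fix all remaining variables to 0. The result has the form $(p+\alpha)(q+\beta)+\gamma$, and renaming gives the claim. Fixing further arguments gives the last assertion. ∎

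**Theorem 1 (Classification).** *Let $\mathcal F$ be a table language, and consider binary $\mathcal F$-nets.*

1. *If every table in $\mathcal F$ has at most one argument, dominance and consistency are in P.*
2. *If all tables in $\mathcal F$ are parity tables and one has at least two arguments, dominance is NP-complete and consistency is in P.*
3. *Otherwise, dominance and consistency are PSPACE-complete.*

*All lower bounds hold with at most two parents per feature. Those for dominance hold even if the net is also promised to be consistent.*

## 4 Algorithmic properties

Table 1 shows where each part is proved. Theorem 1 follows from these results and Proposition 1.

| Table language | Dominance | Consistency |
|---|---|---|
| At most one argument | P (Theorem 4) | P (Theorem 5) |
| Other parity languages | NP-complete (Theorems 2, 3) | P (Theorem 5) |
| All remaining languages | PSPACE-complete (Theorem 6) | PSPACE-complete (Theorem 6) |

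*Table 1. Complexity for binary CP-nets with complete tables.*

### 4.1 Dominance for parity tables

In a parity net, the *form* of $v$ is the affine function $\lambda_v(x)=x_v+f_v(x)$ over $\mathbb F_2$. It equals 1 exactly when $v$ is ready. Let $\mathrm{Ch}[v]$ consist of $v$ and its children. Flipping $v$ changes the readiness of exactly the features in $\mathrm{Ch}[v]$.

Call a path $w_0,\dots,w_k$ *direct* if there is no arc $w_i\to w_j$ with $j>i+1$. Shortest paths are direct.

**Lemma 1 (Sweep, after [APS15, Lemma 3]).** *In a parity net, if $w_i$ is the last ready feature on a direct path $w_0,\dots,w_k$, then flipping $w_i,\dots,w_k$ in order is a run.*

*Proof.* Each flip makes the next feature ready and affects no later one. ∎

**Lemma 2 (Reversal).** *In a parity net, suppose that $v$ is ready at $x$, that a child $w$ of $v$ is not ready at $x$, and that there is a path from $w$ to $v$. Then some loop of length at most $2N$ starts at $x$ by flipping $v$.*

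*Proof.* Let $w=p_0,\dots,p_k=v$ be a shortest path. We build a word of flips in which every letter occurs twice, so that it leads from $x$ back to $x$. During the construction we execute all letters, and call an occurrence *bad* if its flip is not improving.

Start with $vv$, in which only the second occurrence is bad. At stage $i=k,\dots,1$ the word is $v\alpha v\beta$, where each of $\alpha,\beta$ is an arrangement of $p_i,\dots,p_{k-1}$, and only occurrences of $p_i$ can be bad. If neither is bad, stop.

Otherwise insert $p_{i-1}$ once in $\alpha$ and once in $\beta$, so that the occurrences of $p_i$ between the new letters are exactly the bad ones. For $i=k$ this gives $vp_{k-1}vp_{k-1}$. For $i<k$ it is achieved by putting the new letters at suitable ends of $\alpha$ and $\beta$. The insertion repairs $p_i$. It does not affect $p_j$ for $j>i$, because the path is direct.

It remains to make both occurrences of $w$ good, if $w$ is inserted. For $k=1$ the word is $vwvw$, which is a run. For $k\ge2$, consider $\lambda_w$ along the word before $w$ is inserted. It is 1 just after the first $v$, and 0 at the end. It takes both values at the two positions adjacent to the second $v$. The inserted letters are good provided the first is placed where this value is 1 and the second where it is 0.

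- If both occurrences of $p_1$ are bad, use the position just after the first $v$, and the end.
- If only the first is bad, use the position just after the first $v$, and the position of value 0 adjacent to the second $v$.
- If only the second is bad, use the position of value 1 adjacent to the second $v$, and the end.

In each case exactly the bad occurrences of $p_1$ are enclosed. ∎

In a strongly connected parity net, a *move* is a flip of $v$ made when *some* member of $\mathrm{Ch}[v]$ is ready. **Every move can be replaced by a run of fewer than $2N$ flips with the same endpoints.** This is clear if $v$ is ready. Otherwise a child $w$ is ready, so after the move $v$ is ready and $w$ is not. Apply Lemma 2 at that outcome and drop the first flip of the loop.

**Lemma 3.** *In a strongly connected parity net with $n$ features, if there is a run from $x$ to $y$, there is one of length $O(n^5)$.*

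*Proof.* Assume $x\neq y$. There are three cases.

*Case A: $\lambda_a+\lambda_b$ is identically 1 for some $a,b$.* Then $b\in\mathrm{Ch}[a]$, so flipping $a$ is always a move. Treat the other features in order of decreasing distance from $a$. To correct $w$, take a shortest path $a,w_1,\dots,w_k=w$. If no $w_i$ is ready, flip $a$ by a move, which makes $w_1$ ready. Then apply Lemma 1. This preserves the values of the features already treated. Finally correct $a$. The total is $O(n^2)$ flips.

*Case B: Case A fails, and some $\mathrm{Ch}[h]$ contains features $a,b,c$ with three different forms.* The linear parts of these forms are distinct and all contain $x_h$, so they are linearly independent.

Call $(\lambda_a,\lambda_b,\lambda_c)$ the *pattern* of an outcome. A pattern is *mixed* if it is neither $000$ nor $111$. Flipping $u$ adds a fixed vector $\tau_u$ to the pattern, and is a move whenever the pattern and $\tau_u$ have a 1 in common. We have $\tau_h=111$. By independence, there are $g,g'$ such that $\tau_h,\tau_g,\tau_{g'}$ is a basis of $\mathbb F_2^3$. Put $S=\{h,g,g'\}$. With the other features fixed, the eight assignments to $S$ correspond bijectively to the eight patterns.

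(i) *From a nonzero pattern, every mixed pattern is reached by $O(1)$ moves in $S$.* From $111$, flipping $g$ gives a mixed pattern. The mixed patterns form three complementary pairs, represented by $\tau_g$, $\tau_g+\tau_{g'}$ and $\tau_{g'}$. Flipping $h$ is a move within each pair. Flipping $g$ is a move at one member at least of each pair, and it exchanges the last two pairs. In the same way $g'$ exchanges the first two.

(ii) *Suppose the pattern is nonzero, and $u\notin S$ is ready or has a parent in $S$. After $O(1)$ moves in $S$, we can make an improving flip of $u$ that leaves the pattern nonzero.* As a function of the assignment to $S$, the form $\lambda_u$ is affine and not identically zero. It is therefore 1 on at least four patterns, of which at least two are mixed. By (i), go to one of these that differs from $\tau_u$, and flip $u$.

(iii) *From any outcome with nonzero pattern, any outcome with mixed pattern is reached by $O(n^2)$ moves.* Treat the features outside $S$ in order of decreasing distance from $S$. To correct $w$, take a shortest path $w_0,\dots,w_k=w$ from $S$. Start at the last ready feature among $w_2,\dots,w_k$, or at $w_1$ if there is none, and flip the features from there to $w_k$ using (ii). Moves in $S$ do not change the readiness of $w_j$ for $j\ge2$, so each later feature is ready in its turn, as in Lemma 1. Finish with (i).

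Now some feature is ready at $x$. Sweep along a shortest path from the set of ready features to $g$. Since $\tau_g$ is mixed, the pattern is mixed just before or just after the flip of $g$. So $x$ reaches an outcome $x'$ with mixed pattern in at most $n$ flips.

Negating all tables reverses all runs and preserves mixedness. The same argument therefore gives an outcome $y'$ with mixed pattern that reaches $y$ in at most $n$ flips. Joining $x'$ to $y'$ by (iii) gives a run of length $O(n^3)$.

*Case C: every $\mathrm{Ch}[v]$ has at most two different forms.* Define an undirected multigraph $\Gamma$ whose nodes are the different forms. Each variable $x_v$ occurs in one or two forms; if in two, join them by an edge labelled $v$. Since the net is connected, so is $\Gamma$.

Place a token on each form of value 1. An improving flip either decreases the number of tokens or *slides* a token along an edge to an empty node. Conversely, every slide is a move. The given run thus consists of at most $n$ decreasing flips and at most $n+1$ blocks of slides. It suffices to replace each block by $O(n^3)$ slides.

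Two placements of equally many tokens are joined by at most $n^2$ slides. Indeed, take a path from a node to be emptied to a node to be filled, and advance the tokens on it, the foremost first. This corrects both nodes in fewer than $n$ slides and leaves all other nodes as they were.

Let a block visit placements $\sigma_0,\dots,\sigma_L$ using labels $v_1,\dots,v_L$. Choose a sequence $W_i$ of at most $n^2$ slides from $\sigma_0$ to $\sigma_i$, with $W_0$ empty. Let $e(W)\in\mathbb F_2^n$ be the change of outcome caused by a sequence $W$, and let $W^{-1}$ be its reversal. The change caused by the block is
$$e(W_L)+\sum_{i=1}^L e\big(W_{i-1}\,v_i\,W_i^{-1}\big).$$
Each sequence in the sum leads from $\sigma_0$ to $\sigma_0$ in at most $2n^2+1$ slides. A sum of vectors in $\mathbb F_2^n$ equals the sum of at most $n$ of them. Executing those sequences and then $W_L$ gives the required replacement. ∎

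**Theorem 2.** *In any parity net, if there is a run from $x$ to $y$, there is one of length $O(N^7)$. Hence dominance for parity nets is in NP.*

*Proof.* Fix a run, and call a feature *busy* if it flips at least $N$ times. Let $D$ consist of the features having a busy parent in another component, together with all their descendants. Let $U$ be the set of remaining features, and $S$ the set of busy features in $U$. Both $D$ and $U$ are unions of components, and no arc leads from $D$ to $U$. Deleting the flips of $D$ therefore leaves a run on $U$.

*Shortening the run on $U$.* Mark all flips of non-busy features, and $N$ flips of each feature in $S$. At most $N^2$ flips are marked. In each gap left by the marked flips, only busy features flip. For a component $K\subseteq U$, the parents outside $K$ are non-busy, by the definition of $D$. Within a gap, $K$ therefore evolves as a strongly connected parity net with its outside parents fixed.

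Replace the flips of each component in the gap by a run from Lemma 3, handling the components one after another. Each replacement restores its non-busy features, so the next component sees the correct parent values. The resulting run on $U$ has length $O(N^7)$ and still flips each member of $S$ at least $N$ times.

*Setting $D$.* By induction along a topological order of the components, every feature of $D$ is reached from $S$ by a path whose other features lie in $D$. Take a breadth-first forest rooted at $S$, using the arcs from $S\cup D$ into $D$. Its paths from the roots are direct.

In each tree, list the non-root features by decreasing depth, and assign them to successive flips of the root. Suppose $w$ has the wrong value when its turn comes. Some non-root feature on the tree path to $w$ is ready either just before or just after the assigned flip. Insert there the sweep of Lemma 1. It corrects $w$, and otherwise flips only shallower non-root features of the same tree. It has no effect on $U$. These sweeps add at most $N^2$ flips.

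For dominance, guess a first flip and then a run of length $O(N^7)$. ∎

**Theorem 3.** *Dominance is NP-hard for consistent parity nets with at most two parents per feature.*

*Proof.* Take a 3-CNF formula with three distinct variables in each clause. Use features $u$ and $q$, a feature $P_\ell$ for each literal $\ell$, and two features for each clause $\kappa=\ell_1\vee\ell_2\vee\ell_3$:
$$u\leftarrow1,\qquad q\leftarrow\neg u,\qquad P_\ell\leftarrow P_{\neg\ell}\oplus q,$$
$$A_\kappa\leftarrow P_{\ell_1}\oplus P_{\ell_2},\qquad B_\kappa\leftarrow A_\kappa\oplus P_{\ell_3}.$$
The only components with more than one feature are the pairs $\{P_\ell,P_{\neg\ell}\}$. The members of a pair have the same form, so the net is consistent by Theorem 5 below. Let $x$ be all zero, and let $y$ be 1 exactly on $u$ and the $B_\kappa$.

In a run from $x$ to $y$, the feature $q$ flips at most twice. The common form of a pair starts at 0, and returns to 0 whenever a member flips. Each pair therefore makes at most two flips. Each member flips an even number of times, so at most one member flips at all. For $B_\kappa$ to rise, some $P_\ell$ with $\ell$ in $\kappa$ must have flipped. Hence the formula is satisfiable.

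Conversely, take a satisfying assignment. Raise $q$, raise $P_\ell$ for the true literals, raise $u$, lower $q$, and lower these $P_\ell$. Just after the first of $P_{\ell_1},P_{\ell_2},P_{\ell_3}$ rises, insert a rise of $B_\kappa$, preceded by a rise of $A_\kappa$ unless that first feature is $P_{\ell_3}$. At the end, lower the raised $A_\kappa$. This run reaches $y$. ∎

### 4.2 Dominance with one parent

We count flips, as is done for trees in [BFMZ13], but allow cycles.

**Theorem 4.** *Dominance is in P for binary CP-nets with at most one parent per feature.*

*Proof.* By trying each first flip, it suffices to decide whether a possibly empty run leads from $x$ to $y$. We may assume that the dependency graph is weakly connected. It is then a rooted tree, or one cycle $Z$ with trees attached.

Let $m_v$ be the number of flips of $v$. Only a flip of its parent $\mathrm{pa}(v)$ can make $v$ ready, so
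$$m_v\ge0,\qquad m_v\equiv x_v+y_v \pmod 2,\qquad m_v\le\lambda_v(x)+m_{\mathrm{pa}(v)}.\tag{1}$$
Here $\lambda_v(x)$ is read as an integer, and the last term is 0 for a root. For features outside $Z$ these conditions are also sufficient. Going down the trees, insert a flip of $v$ whenever it is ready, until it has made $m_v$ flips. It remains to decide which counts can be realized on $Z$.

(a) If no feature of $Z$ is ready, all counts on $Z$ must be zero.

(b) If some but not all are ready, every solution of (1) on $Z$ can be realized. Let $R\subseteq Z$ be the set of features with a positive remaining count. Repeatedly flip a ready feature of $R$ whose child on $Z$ is not ready or is outside $R$. This preserves (1) on $Z$ for the current outcome and the remaining counts. While $R=Z$, such a feature exists, because these flips preserve the number of ready features on $Z$. If $\emptyset\ne R\ne Z$, take a maximal path of $Z$ within $R$. Its first feature is ready by (1), and its last ready feature can be flipped.

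(c) If all are ready, either all counts on $Z$ are zero, or some $v\in Z$ flips first. In the latter event, case (a) or (b) describes the remaining counts on $Z$. We try each $v$.

This gives at most $N+1$ systems of constraints. Substitute $m_v=2k_v+d_v$, where $d_v\in\{0,1\}$ is the required parity, and round the constants. Each system becomes a system of integer difference constraints and bounds, which the Bellman–Ford algorithm solves in polynomial time. ∎

### 4.3 Consistency for parity tables

**Theorem 5.** *A parity net is consistent if and only if any two features in the same component have the same form. This can be tested in polynomial time.*

*Proof.* Suppose a component has two different forms. Then it contains an arc $v\to w$ with $\lambda_v\ne\lambda_w$. Take an outcome where these forms differ. Changing $x_v$ changes both, so we may assume that $v$ is ready and $w$ is not. Lemma 2 gives a loop.

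Conversely, suppose each component has a single form and there is a loop. Take the topologically first component in which a feature flips. Its outside parents are constant. Its first flip sets the common form to 0, and no further flip in the component is possible. The flipped feature cannot return to its initial value, a contradiction. ∎

### 4.4 Dominance and consistency for all other tables

**Theorem 6.** *Consider binary CP-nets in which each table is a constant, a literal, or a conjunction or disjunction of two literals. Consistency is PSPACE-complete for these nets. Dominance is PSPACE-complete even for the consistent ones.*

We encode a computation as a periodic sequence of bit vectors. We then build a net in which every loop must produce such a sequence.

#### Periodic models

Let $\varphi(a,a')$ be a 3-CNF formula in two bit vectors of equal length. A *periodic model* is a periodic sequence $(a_j)_{j\in\mathbb Z}$ satisfying $\varphi(a_j,a_{j+1})$ for all $j$. The following is a version of the standard reduction to periodic satisfiability [Orl81], with a counter and a restart as in [GLTW08].

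**Lemma 4.** *Fix a language in PSPACE. From an input one can compute in polynomial time a 3-CNF formula $\varphi$, a coordinate $\rho$, and vectors $b_{-2},b_{-1},b_0$ such that:*

1. *$\varphi(b_{-2},b_{-1})$ holds.*
2. *If a periodic model exists, the input is accepted. Every periodic model has a term with $\rho=1$.*
3. *If the input is accepted, there is a periodic model, of some period $T\ge2$, with $a_j=b_j$ for $j=-2,-1,0$ and with $\rho=0$ in $a_1,\dots,a_{T-1}$.*

*Proof.* Take a deterministic machine whose configurations have $m\geq1$ bits, with $m$ polynomial in the input length. Its successor map $\mathrm{next}$ has a polynomial-size circuit. We may assume a unique accepting configuration $c_{\rm acc}$, which is fixed by $\mathrm{next}$. Let $c_0$ be the initial configuration and put $T=2^{m+1}$.

Build a circuit of fan-in two whose inputs are a configuration $c$ and a counter $k$ modulo $T$. It computes:

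- the bit $\rho$, true when $k=0$;
- a bit *ok*, true when $k\ne T-1$ or $c=c_{\rm acc}$;
- a successor pair, equal to $(c_0,0)$ if $k=T-1$ and to $(\mathrm{next}(c),k+1)$ otherwise.

A vector lists values for all inputs and gates. The formula $\varphi(a,a')$ says that the gate values in $a$ are correct, that *ok* holds in $a$, and that the inputs in $a'$ are the successor pair in $a$. Each of these conditions is a conjunction of clauses with at most three literals. Let $b_{-2},b_{-1},b_0$ be the correct vectors for $(c_{\rm acc},T-2)$, $(c_{\rm acc},T-1)$ and $(c_0,0)$. This gives (1).

In a periodic model the counter passes through every value. The model therefore restarts at $c_0$, follows the computation, and is at $c_{\rm acc}$ when $k=T-1$. This gives (2). An accepting computation reaches $c_{\rm acc}$ within $2^m-1\le T-2$ steps, which gives (3). ∎

#### Joins

Given a loop, repeat it forever in both directions. Let $r(p)$ be the number of rises of a feature or literal $p$ in one period. Then $r(p)=r(\neg p)$. A feature whose parents never flip cannot flip in a loop.

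**Lemma 5.** *Suppose $P\leftarrow p\wedge\neg Q$ and $Q\leftarrow q\wedge\neg P$. In a loop, either $P=Q=1$ throughout, or $P$ and $Q$ are never both 1. In the second case $P$ rises only when $p=1$ and falls only when $p=0$. In both cases $r(P)\le r(p)$. The same holds for $Q$ and $q$.*

*Proof.* No improving flip makes both features 1, which gives the alternative. In the second case $Q=0$ whenever $P$ flips, so the table of $P$ then equals $p$. Hence $p$ rises between each fall of $P$ and its next rise. ∎

A *join* with input literals $p_1,p_2$ consists of five new features:
$$X_1\leftarrow p_1\wedge\neg Y_1,\qquad X_2\leftarrow p_2\wedge\neg Y_2,\qquad E\leftarrow X_1\wedge X_2,$$
$$Y_1\leftarrow E\wedge\neg X_1,\qquad Y_2\leftarrow Y_1\wedge\neg X_2.$$
Its *output* is the literal $\neg Y_2$. It plays the role of Muller's C-element [MB59], although no feature reads its own value.

Call the state $(X_1,X_2,E,Y_1,Y_2)=(0,0,0,0,1)$ *low*, and $(1,1,1,0,0)$ *high*. Their outputs are 0 and 1. If both inputs are 1, the run
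$$Y_2{\downarrow}\;X_1{\uparrow}\;X_2{\uparrow}\;E{\uparrow}$$
switches the join from low to high. If both are 0, the run
$$X_1{\downarrow}\;X_2{\downarrow}\;Y_1{\uparrow}\;Y_2{\uparrow}\;E{\downarrow}\;Y_1{\downarrow}$$
switches it back.

**Lemma 6.** *In every loop, $r(Y_2)\le\min\{r(p_1),r(p_2)\}$. If neither input flips, no feature of the join flips.*

*Proof.* Lemma 5 applies to the pairs $(X_1,Y_1)$ and $(X_2,Y_2)$. It gives $r(X_i)\le r(p_i)$ and $r(Y_2)\le r(Y_1)\le r(E)$, which proves the second claim.

For the first, assume $r(Y_2)>0$. Then $r(Y_1)>0$, so both pairs are in the second case of Lemma 5. Consider two consecutive rises of $Y_2$. At both we have $Y_1=1$, and at the fall between them $Y_1=0$. So within this interval $Y_1$ falls and later rises. At that fall $E=0$ and at that rise $E=1$, so $E$ rises between them. When it does, $X_1=X_2=1$.

However, $X_2=0$ at the first rise of $Y_2$, and $X_1=0$ at the fall of $Y_1$. Thus both $X_1$ and $X_2$ rise within the interval. Hence $r(Y_2)\le r(X_i)\le r(p_i)$ for $i=1,2$. ∎

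#### The net

We build a net $\mathcal R$ from $\varphi$. It has a *clock* feature $z$, whose table is given last. Put $z_0=z$ and $z_1=\neg z$. A *phase of type $\pi\in\{0,1\}$* is a maximal stretch of a run during which $z_\pi=1$.

*Signals.* For each literal $\ell$ over the coordinates of one vector, add
$$G_\ell\leftarrow z\wedge\neg G_{\neg\ell}.$$
These are *signals of type 0*. Given signals $U,U'$ of type $\pi$, possibly equal, we write $U\sqcup U'$ for a new signal $W$ of type $1-\pi$, created together with a *gate* $H$:
$$H\leftarrow U\vee U',\qquad W\leftarrow z_{1-\pi}\wedge H.$$
We give $H$ the type $\pi$ of its inputs. Write $\delta U$ for $U\sqcup U$.

Pad each clause $\kappa$ of $\varphi(a,a')$ to three literals by repetition. If its $i$-th literal is $\ell$ on $a'$, let $U_i=G_\ell$. If it is $\ell$ on $a$, let $U_i=\delta\delta G_\ell$. Add the type 0 signal
$$W_\kappa=(U_1\sqcup U_2)\sqcup\delta U_3.$$

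*Requirements.* A requirement $(p,\pi)$ asks that the literal $p$ be true at some moment of every phase of type $\pi$. We impose:

- (R1) $(\neg U,1-\pi)$ for each signal $U$ of type $\pi$;
- (R2) $(\neg H,\pi)$ for each gate $H$ of type $\pi$;
- (R3) $(W_\kappa,0)$ for each clause $\kappa$.

For each requirement $(p,\pi)$ add three features
$$A\leftarrow z_\pi\wedge p,\qquad B\leftarrow z_{1-\pi}\wedge A,\qquad B'\leftarrow z_{1-\pi}\wedge\neg A.$$
Its two *probes* are the literals $B,B'$ if $\pi=1$, and $\neg B,\neg B'$ if $\pi=0$.

*Clock.* Combine all probes by a chain of joins. The first join takes two probes, and each later join takes the previous output and one more probe. If $\omega$ is the last output, set $z\leftarrow\neg\omega$.

The net has size linear in that of $\varphi$, and its tables have the form required by Theorem 6.

**Lemma 7.** *Every loop of $\mathcal R$ yields a periodic model of $\varphi$. If $G_\rho$ never rises in the loop, then $\rho=0$ in every term of this model.*

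*Proof.* *The clock flips.* Suppose it does not. By Lemma 5 no $G_\ell$ flips. Following the order of construction, no gate, signal or requirement feature flips. By Lemma 6 no feature of a join flips. The loop would then be empty. So $r(z)>0$, and each period contains $r(z)$ phases of each type.

*All requirements hold.* The table of $z$ gives $r(z)\le r(\omega)$. By Lemma 6, $r(z)\le r(B)$ and $r(z)\le r(B')$ for every requirement $(p,\pi)$.

The features $B,B'$ can rise only in phases of type $1-\pi$. During such a phase $A$ cannot rise, so each of $B,B'$ rises at most once. By counting, both rise in every such phase. Hence $A$ takes both values in the phase, and must be 1 at its start and 0 at its end. It follows that $A$ rises in every phase of type $\pi$. At that moment $p$ is true.

*The signals give a model.* Number the phases consecutively, giving even numbers to type 0. Say that a signal *fires at $i$* if it rises in phase $i$.

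A signal $U$ of type $\pi$ cannot rise in a phase of type $1-\pi$. By (R1) it is therefore 0 at the start of every phase $i$ of type $\pi$. Consequently, if $U=1$ at some moment of phase $i$ or $i+1$, then $U$ fires at $i$.

Suppose $U\sqcup U'$ fires at $i+1$. Its gate $H$ is 1 at that moment. By (R2), $H$ was 0 at some moment of phase $i$. So $H$ rose in phase $i$ or $i+1$, when $U$ or $U'$ was 1. Hence $U$ or $U'$ fires at $i$.

Set a coordinate $\xi$ of $a_j$ to 1 exactly when $G_\xi$ fires at $2j$. Once $G_\ell$ has risen, neither it nor $G_{\neg\ell}$ can flip for the rest of that phase. Thus they do not both fire at $2j$, and if $G_\ell$ does, then $\ell$ is true in $a_j$.

By (R3), each $W_\kappa$ fires at $2j$, so one of its three signals $U_1,U_2,U_3$ fires at $2j-2$. If that signal is $G_\ell$, then $\ell$ is true in $a_{j-1}$. If it is $\delta\delta G_\ell$, then $G_\ell$ fires at $2j-4$, and $\ell$ is true in $a_{j-2}$. Thus $\varphi(a_{j-2},a_{j-1})$ holds for every $j$. The sequence has period $r(z)$, and the claim about $\rho$ follows from its definition. ∎

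For the converse we describe the intended runs. Given vectors $a_j$, let the *intended value* of $G_\ell$ in phase $2j$ be the value of $\ell$ in $a_j$. Let that of $U\sqcup U'$ in phase $i+1$ be the disjunction of those of $U,U'$ in phase $i$.

A type 1 signal lies one or three applications of $\sqcup$ above each $G_\ell$ it uses. Its intended value in phase $2j-1$ therefore depends only on $(a,a')=(a_{j-2},a_{j-1})$. The intended value of $W_\kappa$ in phase $2j$ is the truth value of $\kappa(a,a')$.

Define the outcome $\sigma(a,a')$ as follows:

- $z=1$, and all joins are low;
- all signals and gates of type 0 are 0;
- signals of type 1 have the intended values just described, and gates of type 1 agree with their tables;
- $(A,B,B')$ is $(0,1,1)$ for requirements with $\pi=0$, and $(1,0,0)$ for those with $\pi=1$.

This outcome is computable in polynomial time.

**Lemma 8.** *If $\varphi(a,a')$ holds, then for every $a''$ there is a nonempty run from $\sigma(a,a')$ to $\sigma(a',a'')$. If $\rho=0$ in $a''$, then $G_\rho$ stays 0 in this run.*

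*Proof.* Use the intended values for $(a_{j-2},a_{j-1},a_j)=(a,a',a'')$. Carry out the following steps first for $\pi=0$, as phase $2j$, and then for $\pi=1$, as phase $2j+1$.

1. For each requirement $(p,\pi)$, lower $B$ and $B'$. For each requirement $(p,1-\pi)$, raise $B$, lower $A$, and raise $B'$. These flips are improving because $z_\pi=1$.
2. Raise the type $\pi$ signals of intended value 1. For $G_\ell$ this is possible because $G_{\neg\ell}$ stays 0. For any other signal, its gate already holds the intended value. Then update the gates of type $\pi$.
3. Set the signals of type $1-\pi$ to 0, which is possible because $z_{1-\pi}=0$. Then set the gates of type $1-\pi$ to 0.
4. Switch the joins in order, and flip $z$.

In addition, before step 4, raise the feature $A$ of each requirement $(p,\pi)$ at a moment when $p$ is true. For (R2) use the start of step 2. For (R3) use its end, where $W_\kappa=1$ because $\varphi(a,a')$ holds. For (R1) use the end of step 3.

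After step 1 every probe equals $z$. In step 4 each join can therefore be switched so that its output equals $z$, after which the clock is ready. The two phases end at $\sigma(a',a'')$. The feature $G_\rho$ is raised only if $\rho=1$ in $a''$. ∎

*Proof of Theorem 6.* Membership was noted in Section 2.1. For hardness, apply Lemma 4 to a PSPACE-complete language and build $\mathcal R$.

If the input is accepted, applying Lemma 8 along a periodic model gives a loop. Conversely, a loop gives a periodic model by Lemma 7, so the input is accepted. Thus $\mathcal R$ is consistent exactly when the input is rejected. Since PSPACE is closed under complement, consistency is PSPACE-hard.

For dominance, obtain $\mathcal R_0$ by fixing $G_\rho=0$ in all tables and deleting that feature. Its tables still have the required form. Its runs are exactly the runs of $\mathcal R$ in which $G_\rho$ stays 0. A loop of $\mathcal R_0$ would give a periodic model with $\rho=0$ throughout, contrary to Lemma 4(2). So $\mathcal R_0$ is consistent.

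Put $x=\sigma(b_{-1},b_0)$ and $y=\sigma(b_{-2},b_{-1})$. Both have $G_\rho=0$. If the input is accepted, apply Lemma 8 with $a''=a_1,\dots,a_{T-1}$ from Lemma 4(3). This gives a nonempty run of $\mathcal R_0$ from $x$ to $y$.

Conversely, suppose such a run exists. By Lemmas 4(1) and 8, $\mathcal R$ has a run from $y$ to $x$. Together they form a loop of $\mathcal R$, so the input is accepted. ∎

## 5 Conclusion and future work

Dominance and consistency of flat LCP theories are already PSPACE-complete for binary CP-nets in which each fact changes one feature and tests at most two others. Among table languages, this hardness appears as soon as one table is not a parity function. For parity tables, dominance is in NP and consistency is in P.

Our hard nets have cyclic dependency graphs, and the clock has unboundedly many children. We have not determined the complexity of consistency with two parents and a bounded number of children. The classification does not cover larger domains, incomplete tables or recursive LCP rules. The exponent in Theorem 2 is probably far from optimal.
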